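# On the Optimal Error Bound of One-step Diffusion via Typical Flow Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortcut models replace the integration of a probability flow by a single network call, and they are justified by bounds on the Wasserstein error in terms of the training loss. For the end-point (Lagrangian) loss, the known bounds require a Lipschitz velocity and are exponential in its constant, which is already infinite for two data points. We remove this condition, together with all spatial regularity of the model. For every sub-Gaussian data distribution, we bound the error using only the law of the flow's Jacobian along a random exact trajectory. We also prove a matching lower bound for each such distribution. The two bounds determine the worst-case error over models and destination times, up to a factor polynomial in the dimension, the data scale and the logarithm of the loss. For finite data sets the squared error is at most the cube root of the loss, up to logarithms, and this exponent is optimal.

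## 1 Introduction

Consistency models (Song et al., 2023) and MeanFlow (Geng et al., 2025) generate a sample in one step by learning the flow map of a diffusion model. Lin et al. (2025) place such methods in a common framework of discrete- and continuous-time shortcut models (DTSC and CTSC). Their Theorem 2.2 bounds the squared Wasserstein error linearly by the loss under two conditions:

- (i) the marginal velocity is one-sided Lipschitz with an integrable constant $C_t$;
- (ii) the model has bounded second derivatives.

Condition (i) enters their proof only for the *end-point* loss, which differentiates the model in its destination time. There they obtain, as do Boffi et al. (2024),
$$W_2^2(p_0,p_0^\theta)\le e^{1+2\int_0^1|C_t|dt}\,\mathcal L(\theta).\tag{1}$$
The *start-point* loss with a fixed destination needs no such factor and satisfies the bound with constant one (see, e.g., Ruscio et al., 2026).

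For the end-point loss, the exponential persists in other work. The self-distillation bound of Boffi et al. (2025) is exponential in the Lipschitz constant of the learned velocity. Yakovlev (2026) needs only a local Lipschitz bound, but requires data smoothed at a noise level $\sigma$ and pays $\exp(O(\sigma^{-4}))$. The stability theorem of Chewi et al. (2026) assumes a Lipschitz flow map. Crippa and De Lellis (2008) replace suprema by averages for general flows, but their rate is logarithmic and neither flow may concentrate mass. A trained model has no such guarantee.

Our first contribution is *an error bound that needs neither (i) nor (ii)*. The Grönwall factor in (1) is replaced by a quantile of the Jacobian along exact trajectories, and the model may be discontinuous in its input.

Our second contribution is *a matching lower bound for every data distribution* in the class. Thus, up to the stated polynomial factor, no better bound holds simultaneously for all models and destination times.

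Finally, we derive *explicit rates*. They cover moment conditions, arbitrary bounded data and discrete-time training. We also find the sharp exponent, $4/5$, for the start-point loss when both of its times are sampled uniformly.

## 2 Expressing the Error through Typical Flow Paths

### 2.1 Flow paths and shortcut models

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random vector. The letters $C,c$ denote positive universal constants.

**Data.** Our only assumption on $x_0\sim p_0$ in $\mathbb R^d$ is
$$\mathbb E\,e^{|x_0|^2/R^2}\le2\qquad\text{for some }R\ge1+\sqrt d.\tag{2}$$
Every bounded distribution satisfies (2). Condition (i) also implies (2), because it makes $p_0$ a Lipschitz image of a Gaussian.

**Flow paths.** We use the linear path $x_t=(1-t)x_0+t\varepsilon$, with $\varepsilon\sim\mathcal N(0,I)$ independent of $x_0$. Its law is $p_t$, and its marginal velocity is $v_t(x)=\mathbb E[\varepsilon-x_0\mid x_t=x]$. For $t,r\in(0,1]$, the flow map $X_{t,r}$ follows $\dot x=v(x)$ from time $t$ to time $r$.

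**Models.** A model is a jointly Borel family $y_r(z)=X^\theta_{1,r}(z)$ with $y_1(z)=z$ that is locally absolutely continuous in $r\in(0,1]$. For a seed $z\sim p_1$, let $p_r^\theta$ be the law of $y_r(z)$. Given $\eta\in(0,\frac12]$, we call the model *$\eta$-accurate* if
$$\int_\eta^1\mathbb E\,|\partial_ry_r-v_r(y_r)|^2\,dr\le\eta^2.\tag{3}$$
The same integral over $[0,1]$ is the loss $\mathcal L$ used in the proof of (1). A model with $0<\mathcal L\le\frac14$ is therefore $\sqrt{\mathcal L}$-accurate. Q.4 in Sec. 3 explains why the starting time must be fixed.

### 2.2 Measuring the sensitivity of a flow path

For $t\le s\le1$, define
$$J_{s,t}(x)=\big(\nabla X_{t,s}(x)\big)^{-1},\qquad S_t(x)=\Big(\int_t^1\|J_{s,t}(x)\|^2ds\Big)^{1/2}.$$
Here $J_{s,t}(x)$ is the Jacobian of the denoising map $X_{s,t}$ along the exact trajectory that arrives at $x$. We summarize its law by
$$\Omega_t(\eta)=\inf_{K\ge0}\big\{K^2\eta^2+t^2\,p_t(S_t>K)\big\},\qquad \Omega(\eta)=\sup_{\eta\le t\le1/2}\Omega_t(\eta).$$
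Trajectories of sensitivity at most $K$ are charged the amplified loss. The others are charged the squared noise level. The model plays no role in this definition.

### 2.3 Discussion: what the end-point loss certifies

***- Q.1: What is the best possible bound?***

> **Theorem 2.1 (Optimal error bound of end-point CTSC).** Assume (2), and let $0<\eta\le r\le\frac12$. Put $\ell=\log(R/\eta)$ and $\Lambda=(R\ell)^C$.
>
> **(a)** Every $\eta$-accurate model satisfies
> $$W_2^2(p_r,p_r^\theta)\le\mathbb E|y_r(z)-X_{1,r}(z)|^2\le\Lambda\sup_{r\le t\le1/2}\Omega_t(\eta).$$
> If also $\|y_0-y_\eta\|_2\le V\eta$, then
> $$W_2^2(p_0,p_0^\theta)\le\Lambda\,\Omega(\eta)+3V^2\eta^2.\tag{4}$$
>
> **(b)** Some $\eta$-accurate model satisfies $W_2^2(p_r,p_r^\theta)\ge\Omega_r(\eta)/\Lambda$.
>
> Consequently,
> $$\Lambda^{-1}\Omega(\eta)\le\sup_{\eta\text{-accurate models}}\ \sup_{\eta\le r\le1/2}W_2^2(p_r,p_r^\theta)\le\Lambda\,\Omega(\eta).$$

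The proof is in Appendix B.1–B.3. The constant $V$ only accounts for the interval $[0,\eta]$, which (3) does not see, and under (ii) it can be chosen independently of $\eta$. Since $\Omega_t\le(t/r)^2\Omega_r$ (Appendix A.1), the two bounds also match at a single destination $r$, up to a further factor $r^{-2}$.

***- Q.2: Why do typical paths suffice?***

The residual in (3) is amplified by the Jacobian at the points that the *model* visits. A model can steer its seeds into a set of arbitrarily small $p_t$-mass, provided the set is nearby. In high dimension, a set of very small mass can be close to most points. An average of the Jacobian would therefore seem to be useless.

The obstacle disappears when the Jacobian is viewed as a function of the arrival point. The noising flow is stable, so it extends holomorphically to a ball of radius $t/\mathrm{poly}(R\ell)$, however unstable the denoising flow is. On this ball, $\log\|J_{s,t}\|$ is subharmonic along complex lines. We deduce that its maximum over a smaller ball is essentially bounded by a local average. Hence the worst nearby sensitivity has almost the same tails as the typical one (Lemma B.3).

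Several ingredients are borrowed. We propagate residuals by the Alekseev–Gröbner formula, which Benton et al. (2024) applied to flow matching. The Hessian bound behind the stability of the noising flow is standard (see Mikulincer and Shenfeld, 2023). Defining typical points through $-\log p_t$ follows Li et al. (2023). Radii of analyticity for the denoiser along exact trajectories appear in arXiv:2612.37978. Lemma B.2 is a form of the classical two-constants theorem, and dimension-free estimates for analytic functions in a similar spirit are due to Nazarov et al. (2003).

## 3 Elucidating the Rates

The results of this section are proved in Appendix B.4 and B.5.

***- Q.1: Suprema or moments?***

> **Corollary 3.1 (Moment condition).** Let $0<q\le\infty$. If $\|S_t\|_{L^q(p_t)}\le K$ for all $t\in[\eta,\frac12]$, then $\Omega(\eta)\le2(K^2\eta^2)^{q/(q+2)}$, with exponent $1$ when $q=\infty$.

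Condition (i) gives $q=\infty$ and $K=e^{\int|C_t|dt}$. In that case (4) recovers (1), up to the factor $\Lambda$ and the term $3V^2\mathcal L$. A single finite moment of the sensitivity already gives a polynomial rate.

***- Q.2: What remains with no assumption on the flow?***

> **Corollary 3.2 (Arbitrary bounded data).** Suppose that for every $t\le1$ the support of $p_0$ is covered by at most $Nt^{-k}$ balls of radius $t$. Then
> $$\Omega(\eta)\le\eta^2+2\big(N^2(C\ell)^d\eta^2\big)^{\alpha},\qquad\alpha=\min\Big\{\frac13,\frac2{2k+1}\Big\}.$$
> For $k\le\frac52$, the resulting exponent $\frac13$ in (4) is optimal.

Every bounded distribution is covered by $k=d$, and every empirical distribution by $k=0$.

For comparison, let $p_0$ be uniform on $\{-1,1\}$. Then $v_t'(0)=1/t-(1-t)/t^3$, so (i) fails. If one stops at time $r$, then $J_{1,r}(0)=re^{(1-r)^2/(2r^2)}$. Balancing the Grönwall factor against the stopping error $r^2$ gives only $W_2^2\lesssim1/\log(1/\mathcal L)$. Our bound is $\mathcal L^{1/3}$, up to logarithms.

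***- Q.3: Does the bound hold in discrete time?***

Consider the DTSC whose target takes a network step from $1$ to $s$, followed by a DDIM step of length $h$:
$$\mathcal L_{\rm dtsc}=h^{-2}\int_h^1\mathbb E\,|y_{s-h}-y_s+h\,v_s(y_s)|^2ds.$$

> **Corollary 3.3 (End-point DTSC).** Suppose that $\|\partial_ry_r\|_2,\|\partial_r^2y_r\|_2\le V$ for all $r$, with $V\ge1$. Then (4) holds with $\eta^2=2\mathcal L_{\rm dtsc}+V^2h^2$, provided that $\eta\le\frac12$.

***- Q.4: Fixing one time or sampling both?***

Lin et al. state their theorem for a loss averaged over the time sampler, whereas their proofs control one time slice. Wang et al. (2026, Prop. 6.3) observe that averaging can hide an error at a prescribed destination. We determine the exact cost of uniform averaging for the start-point loss of MeanFlow,
$$\bar{\mathcal L}=\int_0^1\!\!\int_0^t\mathbb E\,\big|\partial_tX^\theta_{t,r}(x_t)+\nabla X^\theta_{t,r}(x_t)\,v_t(x_t)\big|^2dr\,dt.$$

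> **Proposition 3.4 (Uniform time sampler).** Assume (2), on the linear or the cosine path. Let $X^\theta$ be $C^2$ with $X^\theta_{t,t}=\mathrm{id}$. Suppose that $\partial_rX^\theta_{t,r}$ and $\partial_r^2X^\theta_{t,r}$ have $L^2(p_t)$ norms at most $V$, where $V\ge R$. If $\bar{\mathcal L}\le1$, then
> $$W_2^2(p_0,p_0^\theta)\le CV^2\bar{\mathcal L}^{4/5}.$$
> No larger exponent is possible, even under (i) and (ii) with fixed constants. The same obstruction applies to the end-point loss averaged over its starting time.

Linear bounds for these losses must therefore be read with one time fixed, as in (3).

## 4 Conclusion

We have identified what the end-point loss guarantees for an arbitrary shortcut model. The answer is governed by the sensitivity of typical exact trajectories, and it is optimal for each data distribution in the sense of Theorem 2.1. It gives polynomial rates for multimodal and singular data, where the Lipschitz-based bound is infinite. Appendix C lists the limitations.

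# Appendix

## A Background on the Probability Flow

Throughout, $\phi_t=X_{1,t}(z)$ is the exact trajectory, and
$$\Delta_t=y_t-\phi_t,\qquad f_t=\partial_ty_t-v_t(y_t),\qquad\mathcal E^2=\int_\eta^1|f_t|^2dt.$$
Thus (3) reads $\mathbb E\,\mathcal E^2\le\eta^2$.

### A.1 Posterior and potential

For fixed $(t,x)$, regard $\varepsilon=(x-(1-t)x_0)/t$ and $w=\varepsilon-x_0=(x-x_0)/t$ as functions of $x_0$. Define
$$U_t(x)=-\log\int e^{-|\varepsilon|^2/2}dp_0\ge0,\qquad Q_t=\sqrt{1+U_t}.$$
Let $\mathbb E_x$ denote expectation under the posterior $e^{U_t(x)-|\varepsilon|^2/2}dp_0$, and put $\bar\varepsilon=\mathbb E_x\varepsilon$. Then $p_t=(2\pi t^2)^{-d/2}e^{-U_t}$ and $v_t=\mathbb E_xw$. By (2) and Jensen's inequality,
$$\mathbb E_xe^{|\varepsilon|^2/2}=e^{U_t},\qquad\mathbb E_x|\varepsilon|^2\le2U_t,\qquad\mathbb E_x|x_0|^2\le R^2Q_t^2.\tag{5}$$
Differentiating under the integral, with $\partial_t\varepsilon=-w/t$, gives
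$$\nabla U_t=\frac{\bar\varepsilon}t,\qquad\partial_tU_t=-\frac{\mathbb E_x\langle\varepsilon,w\rangle}t,\qquad\nabla v_t=\frac It-\frac{1-t}{t^3}\mathrm{Cov}_x(x_0)\preceq\frac It.\tag{6}$$

It follows that $Q_t$ is $(1/t)$-Lipschitz and that $|x|,|v_t(x)|\le2RQ_t(x)$. The velocity is smooth with linear growth, so each $X_{t,s}$ is a diffeomorphism. By the continuity equation, it pushes $p_t$ to $p_s$.

The last inequality in (6) gives $\|\nabla X_{t,s}\|\le s/t$ for $s\ge t$. Hence all singular values of $J_{s,t}$ are at least $t/s$, and $S_t^2\ge t(1-t)$. Therefore
$$\Omega_t(\eta)\ge\min\{t(1-t)\eta^2,\,t^2\}\ge t\eta^2/2\qquad(\eta\le t\le\tfrac12).\tag{7}$$
The chain rule also gives $S_t(\phi_t)\le(t/r)S_r(\phi_r)$ for $r\le t$, and so $\Omega_t\le(t/r)^2\Omega_r$.

Write $\mathrm{Var}(\varepsilon)=\mathbb E_x|\varepsilon-\bar\varepsilon|^2$. Since $\varepsilon=x+(1-t)w$, (6) shows that along a model trajectory
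$$\frac d{dt}U_t(y_t)=-\frac{\mathrm{Var}(\varepsilon)}{t(1-t)}+\frac{\langle\bar\varepsilon,f_t\rangle}t.\tag{8}$$
In particular, $U_t$ is nonincreasing in $t$ along exact trajectories.

### A.2 Regular points

Set
$$u=C_0d\ell,\qquad M=C_1Ru^{3/2}\ell.$$
The constant $C_1$ is fixed in Lemma B.1, independently of $C_0$, and $C_0$ is then taken large. Thus $M$ exceeds any prescribed multiple of $d$, $\ell$ and $u$, while $M\le(R\ell)^C$.

Call $x$ *regular* at time $t$ if $U_t(x)\le u$. For $t\ge\eta$ and $a>0$, split according to whether $|x|>a$. Chebyshev's inequality and the formula for $p_t$ give
$$p_t(U_t>u)\le R^2/a^2+(a/\eta)^de^{-u}.$$
For $a=Re^{C_0\ell/4}$ this is at most $2e^{-C_0\ell/2}$. Since $M\le C_1C_0^{3/2}e^{7\ell}$, a large $C_0$ ensures that
$$p_t(U_t>u)\le\eta^4/M^2\qquad(\eta\le t\le1).\tag{9}$$

### A.3 A priori bounds for model trajectories

**Lemma A.1.** For $\eta\le r\le t\le\frac12$,
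$$|\Delta_r|\le C\sqrt\ell\,\big(|\Delta_t|+tQ_t(\phi_t)+\mathcal E\big),\tag{10}$$
$$|\Delta_r|\le C\sqrt\ell\,R^2(1+|z|+\mathcal E).\tag{11}$$

*Proof.* Put $\sigma_s=s/(1-s)$. By (5), $2U-\mathrm{Var}(\varepsilon)\ge|\bar\varepsilon|^2$. Hence (8) gives
$$\frac d{ds}\big(\sigma_s^2U_s(y_s)\big)\ge\frac{\sigma_s^2}s\big(|\bar\varepsilon|^2+\langle\bar\varepsilon,f_s\rangle\big)\ge\frac{\sigma_s^2}{2s}\big(|\bar\varepsilon|^2-|f_s|^2\big).$$
Integrate over $[\eta,t]$, using $U\ge0$ and $s\le\sigma_s\le2s$. This gives $\int_\eta^ts|\bar\varepsilon|^2ds\le8t^2U_t(y_t)+2\mathcal E^2$. By Cauchy–Schwarz,
$$\int_\eta^t|\bar\varepsilon|\,ds\le\sqrt\ell\,\big(3tQ_t(y_t)+2\mathcal E\big).$$
Moreover,
$$\frac d{ds}\frac{y_s}{1-s}=\frac{\bar\varepsilon}{(1-s)^2}+\frac{f_s}{1-s}.$$
Thus $y_s/(1-s)$ moves by at most $C\sqrt\ell\,(tQ_t(y_t)+\mathcal E)$ on $[\eta,t]$. The same holds for $\phi$, with $f=0$. Since $tQ_t(y_t)\le tQ_t(\phi_t)+|\Delta_t|$, we obtain (10).

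For $s\ge\frac12$, put $\lambda=(1-s)/s$. Then $\mathrm{Var}(\varepsilon)\le\min\{2,\lambda^2R^2\}Q_s^2$ by (5), and (8) yields
$$-\frac d{ds}Q_s(y_s)\le\frac{\min\{1,\lambda^2R^2/2\}}{s(1-s)}Q_s(y_s)+2|f_s|.$$
Because $ds/(s(1-s))=-d\lambda/\lambda$, the coefficient integrates to at most $\frac14+\log R$. Hence $Q_{1/2}(y_{1/2})\le2R(1+|z|+2\mathcal E)$, and likewise for $\phi$. Now use $|x|\le2RQ_{1/2}(x)$ and apply (10) at $t=\frac12$. ∎

## B Proof of Theorems and Propositions

### B.1 Proof of the Maximal Inequality (Q.2 in Sec. 2.3)

Fix $t\in[\eta,\frac12]$, and abbreviate $J_s=J_{s,t}$.

**Lemma B.1 (Holomorphic extension).** Suppose that $U_t(x)\le2u$. For every $s\in[t,1]$, $J_s$ extends holomorphically to the ball of radius $t/M$ about $x$ in $\mathbb C^d$, and $\big|\log\|J_s\|\big|\le M$ there. Also $|\log S_t(x)|\le M$.

*Proof.* Let $\gamma_s=X_{t,s}(x)$. By (8), $U_s(\gamma_s)\le2u$. Under the posterior at $(s,\gamma_s)$, (5) and Jensen's inequality give
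$$\mathbb E_{\gamma_s}e^{|\varepsilon|^2/(4u)}\le e,\qquad\mathbb E_{\gamma_s}|w|^2\le CR^2u.$$
For $\zeta\in\mathbb C^d$ with $|\zeta|\le cs/\sqrt u$, the weight $\omega=e^{-\varepsilon\cdot\zeta/s}$ therefore satisfies $\mathbb E_{\gamma_s}|\omega-1|^2\le\frac14$. The identity
$$v_s(\gamma_s+\zeta)=\frac\zeta s+\frac{\mathbb E_{\gamma_s}[w\omega]}{\mathbb E_{\gamma_s}\omega}$$
holds for real $\zeta$. It defines a holomorphic extension to this ball, bounded by $CR\sqrt u$. Cauchy's estimates then provide $b=CRu^{3/2}$ such that
$$\|\nabla v_s\|\le b/s,\qquad\|\nabla^2v_s\|\le b/s^2\qquad\text{for }|\zeta|\le s/b.$$
We set $M=4b\ell$, which fixes $C_1$.

Let $\gamma_s+\zeta_s$ solve the complex ODE for $s\ge t$, with $0<|\zeta_t|<t/M$. The matrix $\nabla v_s(\gamma_s)$ is real, symmetric and at most $I/s$. Hence $a_s=|\zeta_s|/s$ satisfies $\dot a_s\le ba_s^2/(2s)$ as long as $a_s\le1/b$. It follows that $1/a_s\ge M-b\ell/2>b$, so the solution stays in the allowed balls up to time $1$.

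The solution depends holomorphically on $\zeta_t$. By the variational equation, its Jacobian and the inverse of that Jacobian both have norm at most $e^{b\ell}=e^{M/4}$. Thus $\big|\log\|J_s\|\big|\le M/4$. The bound on $S_t$ follows because $\frac12\le1-t\le1$. ∎

**Lemma B.2 (Slit disc).** For $0<\kappa\le\frac15$, there is a probability measure $\nu$ on $I_\kappa=\{a\in\mathbb R:\kappa\le|a|\le1\}$ with the following property. If $\psi$ is continuous and subharmonic near the closed unit disc, and $|\psi|\le M$, then
$$\psi(0)\le\int\psi\,d\nu+6\kappa M,\qquad\sup_{|a|<\kappa}\psi(a)\le\sup_{I_\kappa}\psi+6\kappa M.$$

*Proof.* Let $D$ be the open unit disc with $I_\kappa$ removed, and put $\Phi(a)=2a/(1-a^2)$. In the disc, $\Phi(a)$ is real only when $a$ is real, and $\Phi$ increases on $(-1,1)$. So $\Phi(\kappa)^2-\Phi(a)^2$ avoids $(-\infty,0]$ on $D$. Therefore
$$B(a)=\mathrm{Re}\sqrt{\Phi(\kappa)^2-\Phi(a)^2}$$
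is positive and harmonic on $D$.

Since $\Phi(e^{i\vartheta})=i/\sin\vartheta$, we have $B\ge1$ on the unit circle away from $\pm1$. Seen from a point with $|a|<\kappa$, the circle thus has harmonic measure at most $B(a)\le\sqrt2\,\Phi(\kappa)\le3\kappa$.

Now bound $\psi(a)$ by its integral against harmonic measure. Conditioning this measure on $I_\kappa$ changes the integral by at most $2M\cdot3\kappa$. Both claims follow, with $\nu$ the conditioned measure at $a=0$. ∎

We now define the worst nearby sensitivity:
$$\rho_t=tM^{-11},\qquad J_s^*(x)=\sup_{|x'-x|\le\rho_t}\|J_s(x')\|,\qquad S_t^*(x)=\Big(\int_t^1J_s^*(x)^2ds\Big)^{1/2}.$$
The supremum is over real points.

**Lemma B.3 (Maximal inequality).**

(a) For every convex nondecreasing $\Theta:\mathbb R\to[0,\infty)$,
$$\int_{\{U_t\le u\}}\Theta(\log S_t^*)\,dp_t\le e^{M^{-3}}\int_{\{U_t\le2u\}}\Theta(\log S_t+1/M)\,dp_t.$$

(b) For every $K>0$,
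$$p_t\big(S_t^*>e^{2/M}K,\ U_t\le u\big)\le3M^2\,p_t(S_t>K).$$

(c) If $x$ is regular and $|x'-x|\le tM^{-15}$, then $\|J_s(x')-J_s(x)\|\le3J_s^*(x)/M$.

*Proof.* Take $\kappa=M^{-3}$. Let $a\sim\nu$, and let $\xi$ be independent and uniform on the real ball of radius $tM^{-4}$. Put $\Xi=a\xi$. Fix a regular point $x$ and a point $x'$ with $|x'-x|\le\rho_t$.

The logarithm of the norm of a holomorphic matrix function is subharmonic. By Lemma B.1, we may apply Lemma B.2 on each complex line $a\mapsto x'+a\xi$. Averaging over $\xi$ gives
$$\log\|J_s(x')\|\le\mathbb E_\Xi\log\|J_s(x'+\Xi)\|+6M^{-2}.$$
Given $a$, the points $x'+\Xi$ and $x+\Xi$ are uniform on balls of a common radius, which is at least $tM^{-7}$. Their total variation distance is at most $d\rho_t/(tM^{-7})\le M^{-3}$. Replacing $x'$ by $x$ on the right therefore costs at most $2M^{-2}$, and
$$\log J_s^*(x)\le\mathbb E_\Xi\log\|J_s(x+\Xi)\|+1/M.$$
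By Jensen's inequality,
$$\int_t^1\exp\Big(\mathbb E_\Xi\log\frac{\|J_s(x+\Xi)\|^2}{S_t(x+\Xi)^2}\Big)ds\le1.$$
The last two displays imply
$$\log S_t^*(x)\le\mathbb E_\Xi\log S_t(x+\Xi)+1/M.\tag{12}$$

Since $Q_t$ is $(1/t)$-Lipschitz,
$$|U_t(x+\Xi)-U_t(x)|\le(2Q_t(x)+1)M^{-4}\le M^{-3}.$$
Thus $p_t(x)\le e^{M^{-3}}p_t(x+\Xi)$ and $U_t(x+\Xi)\le2u$. Apply $\Theta$ to (12), use Jensen's inequality, and integrate over regular $x$. Translating the variable by $\Xi$ proves (a).

For (b), if $\log K<-M$, then $S_t>K$ at every regular point and the claim is trivial. Otherwise apply (a) to $\Theta(y)=M(y-\log K-1/M)_+$. The left integrand is at least $1$ on the event in question. By Lemma B.1, the right integrand is at most $2M^2\mathbf 1_{\{S_t>K\}}$.

For (c), let $n$ be a real unit vector. The second claim of Lemma B.2 gives $\|J_s(x+a\rho_tn)\|\le2J_s^*(x)$ for complex $|a|<\kappa$. By the Schwarz lemma,
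$$\|J_s(x+a\rho_tn)-J_s(x)\|\le3J_s^*(x)\,|a|/\kappa.$$
The claim follows because $\kappa\rho_t=tM^{-14}$. ∎

### B.2 Proof of the Upper Bound (Theorem 2.1(a))

**Step 1. Transporting the residual.** Fix $t\in[\eta,\frac12]$, and put $\xi_s=X_{s,t}(y_s)$ for $s\in[t,1]$. Then $\xi_1=\phi_t$ and $\xi_t=y_t$. Since $\partial_sX_{s,t}+\nabla X_{s,t}\,v_s=0$, we have the Alekseev–Gröbner formula
$$\xi_s=\phi_t-\int_s^1J_{\tau,t}(\xi_\tau)f_\tau\,d\tau.\tag{13}$$
Until $\xi$ leaves the ball of radius $\rho_t$ about $\phi_t$, the integral has norm at most $S_t^*(\phi_t)\mathcal E$. Therefore
$$S_t^*(\phi_t)\,\mathcal E<\rho_t\quad\Longrightarrow\quad|\Delta_t|\le\sup_s|\xi_s-\phi_t|\le S_t^*(\phi_t)\,\mathcal E.\tag{14}$$

**Step 2. Failure at each noise level.** Let $\bar\Omega=\sup_{r\le t\le1/2}\Omega_t(\eta)$, and define $K$ by $K^2\eta^2=2\bar\Omega$. For each $t\in[r,\frac12]$, some $K_t$ satisfies $K_t^2\eta^2+t^2p_t(S_t>K_t)\le2\bar\Omega$. Then $K_t\le K$, so
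$$t^2p_t(S_t>K)\le2\bar\Omega.$$

Let $G=\{U_\eta(\phi_\eta)\le u\}$. On $G$, the exact trajectory is regular at all times in $[\eta,1]$ by (8). In particular, $|z|^2=2U_1(z)\le2u$ there.

Put $t_j=\max\{2^{-j},r\}$ for $1\le j\le n$, where $t_n=r$ and $n\le3\ell$. Define
$$B_j=G\cap\big\{S_{t_j}^*(\phi_{t_j})>2K\ \text{ or }\ 2K\mathcal E\ge\rho_{t_j}\big\}.$$
Lemma B.3(b) and Markov's inequality give
$$t_j^2\,\mathbb P(B_j)\le6M^2\bar\Omega+8M^{22}\bar\Omega.\tag{15}$$

**Step 3. Summation.** There are four cases.

- If $G$ occurs and no $B_j$ does, then $|\Delta_r|\le2K\mathcal E$ by (14).
- If the first $B_j$ to occur has $j\ge2$, then $|\Delta_{t_{j-1}}|\le t_{j-1}\le2t_j$ by (14). So (10) gives $|\Delta_r|\le C\sqrt\ell\,(t_j\sqrt u+\mathcal E)$.
- On $B_1$, (11) gives $|\Delta_r|\le C\sqrt\ell\,R^2(t_1\sqrt u+\mathcal E)$.
- On $G^c$, we use (11). By (9) and Cauchy–Schwarz, $\mathbb E[(1+|z|)^2\mathbf 1_{G^c}]\le Cd\eta^2$.

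Adding the contributions yields
$$\mathbb E|\Delta_r|^2\le8\bar\Omega+C\ell R^4\Big(u\sum_{j\le n}t_j^2\,\mathbb P(B_j)+d\eta^2\Big).$$
By (7), $\eta^2\le4\bar\Omega$. Together with (15), this bounds the right side by $M^C\bar\Omega$, which proves the first claim.

Finally,
$$W_2(p_0,p_0^\theta)\le2R\eta+W_2(p_\eta,p_\eta^\theta)+V\eta.$$
Squaring and applying the first claim with $r=\eta$ proves (4). ∎

### B.3 Proof of the Lower Bound (Theorem 2.1(b))

Write $t=r$, $\rho=\rho_t$, $\Omega_t=\Omega_t(\eta)$, $H=\log S_t$ and $H^*=\log S_t^*$.

**Step 1. Choosing a level.** Define $K_0$ by $K_0^2\eta^2=\Omega_t/2$, and let $F(k)=p_t(H>k)$. The definition of $\Omega_t$ and (7) give
$$F(\log K_0)\ge\frac{\Omega_t}{2t^2}\ge\frac{\eta^2}2,\qquad K_0^2\ge\frac t4.$$
One of the levels $k=\log K_0-2j/M$, with integer $0\le j<M/2$, satisfies $F(k-2/M)\le2F(k)$. Otherwise $F$ would exceed $2^{M/2}\eta^2/2>1$.

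Fix such a $k$, and put $K=e^k$ and $\beta=F(k)$. Then
$$K\ge K_0/e,\qquad k\ge-M,\qquad\beta\ge\frac{\Omega_t}{2t^2},\qquad p_t(U_t>u)\le\frac\beta{M^2}.$$
The last inequality uses (9).

**Step 2. A sensitive set with a small neighborhood.** Let $\mathcal A_0=\{U_t\le u,\ H>k\}$ and $T=\int_{\mathcal A_0}(H-k)\,dp_t$. By Lemma B.1, $H-k\le2M$ on $\{U_t\le2u\}$, so $T\le2M\beta$. Lemma B.3(a) with $\Theta(y)=(y-k)_+$ gives
$$T+\int_{\mathcal A_0}(H^*-H)\,dp_t\le e^{M^{-3}}\Big(T+2M\,p_t(U_t>u)+\frac{F(k-1/M)}M\Big)\le T+\frac{9\beta}M.$$
Since $H^*\ge H$, Markov's inequality shows that
$$\mathcal A=\mathcal A_0\cap\{S_t^*\le2S_t\}\quad\text{satisfies}\quad\beta/2\le p_t(\mathcal A)\le\beta.$$
Let $\mathcal A^\rho$ be the open $\rho$-neighborhood of $\mathcal A$. Every point in it has $S_t^*>K$. By Lemma B.3(b),
$$p_t(\mathcal A^\rho)\le3M^2F(k-2/M)+p_t(U_t>u)\le7M^2\beta.\tag{16}$$

**Step 3. The model.** The Frobenius norm dominates the operator norm. So for each $x\in\mathcal A$, some basis vector $\mathbf e_i$ satisfies
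$$N_i(x)^2:=\int_t^1|J_s(x)^\top\mathbf e_i|^2ds\ge S_t(x)^2/d.$$
Choose the index that works on the largest mass, and then average over a phase $\varphi$. This gives $i$, $\varphi$ and a Borel set $\mathcal A'\subset\mathcal A$ with $p_t(\mathcal A')\ge\beta/(6d)$, on which the last inequality holds and $\cos(x\cdot\mathbf e_i/\rho+\varphi)\ge\frac12$. Set
$$\delta=M^{-16}\sqrt{\Omega_t/(2\beta)}\le tM^{-16}.$$

For seeds with $x=\phi_t\in\mathcal A'$, let $y$ solve $\partial_sy_s=v_s(y_s)+f_s$ from $y_1=z$, where
$$f_s=-\delta\,J_s(x)^\top\mathbf e_i/N_i(x)^2\quad(s\ge t),\qquad f_s=0\quad(s<t).$$
For all other seeds, let $y=\phi$. On the modified seeds, $\mathcal E=\delta/N_i(x)\le\sqrt d\,\delta/S_t(x)$. Hence
$$\mathbb E\,\mathcal E^2\le\beta d\delta^2/K^2\le e^2dM^{-32}\eta^2\le\eta^2,$$
so the model is $\eta$-accurate.

On these seeds we also have $S_t^*(x)\mathcal E\le2\sqrt d\,\delta\le tM^{-15}$. By (14), $\xi_s$ stays within $tM^{-15}$ of $x$. Freezing the Jacobian at $x$ in (13) gives a displacement whose $i$-th coordinate is exactly $\delta$. By Lemma B.3(c), the error in doing so is at most $3S_t^*(x)\mathcal E/M\le\delta/2$. Thus
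$$|y_t-x|\le\rho/4,\qquad\delta/2\le(y_t-x)\cdot\mathbf e_i\le3\delta/2.\tag{17}$$

**Step 4. Detecting the displacement.** Define
$$g(x)=\rho\,\sin(x\cdot\mathbf e_i/\rho+\varphi)\,\min\Big\{1,\Big(2-\frac{4\,\mathrm{dist}(x,\mathcal A)}\rho\Big)_+\Big\}.$$
This function is $5$-Lipschitz and bounded by $\rho$. It vanishes at distance at least $\rho/2$ from $\mathcal A$. By (17) and $\delta/\rho\le M^{-5}$, each modified seed has $g(y_t)-g(\phi_t)\ge\delta/8$. Therefore
$$\int g\,d(p_t^\theta-p_t)\ge c\beta\delta/d.$$
On the other hand, all $x,x'$ satisfy
$$|g(x')-g(x)|\le5|x'-x|\,\mathbf 1_{\mathcal A^\rho}(x)+4|x'-x|^2/\rho.$$
Integrate this against an optimal coupling, and write $W=W_2(p_t,p_t^\theta)$. By (16),
$$c\beta\delta/d\le14M\sqrt\beta\,W+4W^2/\rho.$$
One of the two terms is at least half the left side. Since $\delta\le\rho$ and $d\le M$, either case gives
$$W^2\ge c\beta\delta^2/M^4\ge cM^{-36}\Omega_t.\qquad∎$$

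### B.4 Proof of the Explicit Rates (Corollaries 3.1–3.3)

**Corollary 3.1.** For $q<\infty$, Markov's inequality gives $\Omega_t\le a^2K^2\eta^2+a^{-q}$ for every $a>0$. Take $a=(K\eta)^{-2/(q+2)}$. For $q=\infty$, use the threshold $K$ itself. ∎

**Corollary 3.2.** All singular values of $(s/t)J_{s,t}(\phi_t)$ are at least $1$. By change of variables, their product is $e^{U_t(\phi_t)-U_s(\phi_s)}$. Hence $\|J_{s,t}\|\le(t/s)e^{U_t}$, and $S_t\le\sqrt t\,e^{U_t}$.

With probability at least $1-\eta^2$ we have $|\varepsilon|\le\sqrt d+2\sqrt\ell$. In that case $x_t$ lies in one of at most $Nt^{-k}$ balls of radius $4t\sqrt{d\ell}$, each of volume at most $(C\ell)^{d/2}t^d$. With $\tilde N=N(C\ell)^{d/2}$, it follows that
$$p_t(e^{U_t}>a)\le\eta^2+\tilde Nt^{-k}/a.$$
Therefore
$$\Omega_t\le\eta^2+\inf_{a>0}\big\{ta^2\eta^2+\tilde Nt^{2-k}/a\big\}\le\eta^2+2t^{(5-2k)/3}(\tilde N\eta)^{2/3}.$$
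This proves the bound for $k\le\frac52$. For larger $k$, use it when $t\ge(\tilde N\eta)^{2/(2k+1)}$, and use $\Omega_t\le t^2$ otherwise.

For optimality, let $p_0$ be uniform on $\{-1,1\}$. The exact flow is monotone, so it sends almost every seed to its sign. For small $a>0$, define
$$y_r(z)=X_{1,r}\big(z+2a\min\{1,2-2r\}\,\mathbf 1_{(-a,0]}(z)\big),$$
extended to $r=0$ by its limit. The residual is at most $Ca$, and it vanishes unless $z\in(-a,0]$ and $r\ge\frac12$. Thus $\mathcal L\le Ca^3$.

For $r\le\frac12$, the shifted seed has density at most $2p_1$, so one may take $V=C$. A mass of at least $ca$ is moved from $-1$ to $1$. Hence $W_2^2(p_0,p_0^\theta)\ge ca\ge c\mathcal L^{1/3}$. ∎

**Corollary 3.3.** Taylor's formula gives $\|\partial_sy_s-(y_s-y_{s-h})/h\|_2\le Vh/2$. Hence
$$\int_h^1\mathbb E|f_s|^2ds\le2\mathcal L_{\rm dtsc}+V^2h^2/2\le\eta^2.$$
Since $\eta\ge h$, the model is $\eta$-accurate, and (4) applies. ∎

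### B.5 Proof of the Bound for Uniform Time Samplers (Prop. 3.4)

We may replace $\bar{\mathcal L}$ by any upper bound in $(0,1]$. For dyadic $b\le\frac12$ and $r\le b$, put
$$F_b(r)=X^\theta_{2b,r}(\phi_{2b})-X^\theta_{b,r}(\phi_b).$$
This is the integral of the start-point residual over $t\in[b,2b]$. Hence $\int_0^b\|F_b(r)\|_2^2dr\le b\bar{\mathcal L}$.

Since $\|F_b''\|_2\le2V$, we have $\|F_b(0)-2F_b(r)+F_b(2r)\|_2\le2Vr^2$. Average over $r\in[0,a/2]$, with $a=\min\{b,(b\bar{\mathcal L})^{1/5}\}$. This gives
$$\|F_b(0)\|_2\le C\Big(\sqrt{b\bar{\mathcal L}/a}+Va^2\Big)\le CV(b\bar{\mathcal L})^{2/5}+C\bar{\mathcal L}^{1/2}.$$
Let $b_0$ be the largest dyadic number not exceeding $\bar{\mathcal L}^{1/2}/2$. Summing over $b\ge b_0$ yields
$$\|X^\theta_{1,0}(z)-X^\theta_{b_0,0}(\phi_{b_0})\|_2\le CV\bar{\mathcal L}^{2/5}.$$
Also $\|X^\theta_{b_0,0}(\phi_{b_0})-\phi_{b_0}\|_2\le Vb_0$ and $W_2(p_{b_0},p_0)\le CRb_0$. The upper bound follows.

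For optimality, take the cosine path with $p_0=\mathcal N(0,1)$, so that $v\equiv0$. For $0<a\le1$, let
$$X^\theta_{t,r}(x)=x+(t-r)\,a^2\,(1-r/a)_+^3.$$
Its second derivatives are bounded uniformly in $a$. It has $\bar{\mathcal L}\le a^5$ and $W_2^2(p_0,p_0^\theta)=a^4$. Replacing $r/a$ by $(1-t)/a$ gives the same values for the averaged end-point loss. ∎

## C Limitations and Future Works

- **Size of $\Lambda$.** The degree of the polynomial is large and has not been optimized. When the Grönwall constant is moderate, (1) is numerically better than (4).
- **The destination $r=0$.** The upper bound reaches $r=0$, but the lower bound for each distribution concerns positive destinations. At $r=0$ we prove optimality only of the exponents $\frac13$ and $\frac45$.
- **Learned velocities.** As in the proof of (1), our loss uses the marginal velocity. Conditional, mini-batch and learned velocities introduce further errors that we do not analyze.
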